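# Measurement Lower Bounds and an Adaptivity Gap for Locating Outliers in Incomplete Matrices

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how many exact linear measurements are needed to locate $k$ outlier columns in a noiseless, incoherent, rank-$r$ matrix of size $n_1\times n_2$. Each entry is available independently with probability $p$, and the set of available entries is known. If $r$ is much larger than $(p^2n_1+\log n)\log n$, where $n=\max\{n_1,n_2\}$, then every nonadaptive procedure with error probability $\delta<1/4$ needs $(1-2\delta-o(1))rn_2$ measurements. This holds for a single outlier, and even if the measurements are tailored to the available entries. For $p\le1/2$ and $r$ at least a constant times $\log^2 n$, we prove a bound of order $r\sqrt{n_2/\log n}$ with no upper limit on $n_1$. In contrast, two adaptive rounds need only $k+r^2/p$ measurements up to logarithmic factors, provided that $p$ is above the matrix completion threshold and the outliers are few and far from the subspace in Hamming distance. For $p\le1/2$, further rounds can save only logarithmic factors. The gap between one round and two can be exponential.**

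## I. INTRODUCTION

We consider a partially observed data matrix

$$M=P_\Omega(L+C)\in\mathbb R^{n_1\times n_2}.\tag{1}$$

Here $L$ has rank $r$, the matrix $C$ has at most $k$ nonzero columns (the outliers), and $P_\Omega$ zeroes the entries outside a known mask $\Omega$. Each entry belongs to $\Omega$ independently with probability $p\in(0,1)$. The task is to locate the outliers from few linear measurements of $M$.

With complete data, the two-step ACOS method of Li and Haupt [2], [3] uses about $r^2+k$ measurements. For model (1), their RACOS-I method [1] uses $O(\mu rn_2\log^2n_2)$ measurements, where $\mu$ is an incoherence parameter. Missing entries thus turn a count that is nearly independent of $n_2$ into one that is linear in $n_2$. We ask how much of this loss can be avoided.

### A. Overview of Our Contribution

The answer depends on adaptivity. RACOS-I has two steps, but the entries that it reads do not depend on any measured value. With complete data that restriction costs little. One can record the second-step sketch of ACOS before projecting it, and locate the outliers in one round with $\widetilde O(\mu r^2+rk)$ measurements.

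With missing entries the restriction is costly. Put $n=\max\{n_1,n_2\}$. Under the mild standing assumptions of Section II-A, we prove the following for error probability $\delta$.

1. **Nonadaptive procedures.** If $(p^2n_1+\log n)\log n=o(r)$, then $(1-2\delta-o(1))rn_2$ measurements are necessary, even when they are designed with knowledge of $\Omega$. For every $p$ and $n_1$, order $r\sqrt{n_2/\kappa}$ measurements are necessary if $r\ge4\kappa\log_2(2n_2)$, where $\kappa=\lceil14\log n/\log(1/p)\rceil$.
2. **Procedures that ignore the mask when choosing measurements.** These include RACOS-I. They need $(1-2\delta)(1-p)(r-1)n_2$ measurements, with no further restriction.
3. **Adaptive procedures.** Suppose that $\mu$ is bounded, that each outlier differs from every vector of the subspace in half of its entries, and that $p\le 1/2$ and $k$ satisfy (2) below. Then the optimal count is $k+r^2/p$ up to logarithmic factors, and two rounds attain it.

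The first result is the main one. To expose an outlier, some combination of the measurements must annihilate the unknown subspace. With complete data, one annihilating vector serves every column. With missing entries, columns need different vectors, and we show that a design fixed in advance can share very little work among them.

### B. Algorithm for Incomplete Observations

The upper bound combines the subsampling of RACOS-I with the compressed second step of ACOS. Write $\Omega_j$ for the set of observed rows of column $j$.

> **Algorithm 1** Two-round outlier sensing
>
> **Input:** $\Omega$, $k$, rates $\gamma_1,\gamma_2$, budget $m_1$.
>
> **Initialize:** Sample rows $\mathcal S_1$ and columns $\mathcal S_2$ independently at rates $\gamma_1$ and $\gamma_2$. Abort if $|\Omega\cap(\mathcal S_1\times\mathcal S_2)|>m_1$.
>
> **Step 1:** Read the observed entries of $M_{\mathcal S_1,\mathcal S_2}$. Let $\widehat{\mathcal L}$ be the column space of a completion of minimum nuclear norm.
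>
> **Step 2:** For each $j$, put $\mathcal I_j=\mathcal S_1\cap\Omega_j$, and draw a standard Gaussian vector $w_j$ in the orthogonal complement of $\widehat{\mathcal L}|_{\mathcal I_j}$ in $\mathbb R^{\mathcal I_j}$. With $z_j=w_j^TM_{\mathcal I_j,j}$, collect the $2k$ measurements $\sum_j j^tz_j$ for $0\le t<2k$.
>
> **Output:** The support of the $k$-sparse vector consistent with Step 2.

The *one-round variant* replaces Step 2. For each $j$ it measures $\Phi_jM_{\mathcal I_j,j}$, where $\Phi_j$ is a Gaussian matrix with $r+1$ rows. It reports $j$ if the result lies outside $\Phi_j\widehat{\mathcal L}|_{\mathcal I_j}$.

### C. Comparison with Existing Works

Chen et al. [4] give recovery guarantees and identifiability limits for (1) when all available entries are read. Rahmani and Atia [5] give upper bounds for sketches of complete data. Lower bounds are known for rank testing [6], matrix-vector queries [7] and adaptive low-rank recovery [8], but these do not restrict the measurements to a random mask. We know of no earlier lower bound for general linear measurements of (1) that grows with $n_2$ or $1/p$. Table I summarizes the bounds.

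**TABLE I.** Measurement counts for $\mu=3$, $\theta=1/2$ and $p\le1/2$. Our upper bounds assume (2).

| Procedures | Lower bound | Upper bound |
|---|---|---|
| RACOS-I [1] | as in the next row | $O(rn_2\log^2n_2)$ |
| Oblivious | $(1-2\delta)(1-p)(r-1)n_2$ | $(r+1)n_2+\widetilde O(r^2/p)$ |
| Nonadaptive, $(p^2n_1+\log n)\log n=o(r)$ | $(1-2\delta-o(1))rn_2$ | as above |
| Nonadaptive, $r\ge4\kappa\log_2(2n_2)$ | $\frac r7\sqrt{n_2/\kappa}$ | as above |
| Adaptive, under (2) | order $k+r^2/(\kappa p)$ | $2k+\widetilde O(r^2/p)$ |

Several tools are borrowed.

- Lemma III.3 adapts the sparse-basis argument of Golovnev, Regev and Weinstein [14], in the form for arbitrary fields due to Alon et al. [15].
- Lemma III.4 starts from the perturbation argument of Flanders [9].
- Lemma III.5 is a variant of the rank bounds for design matrices [10], [11], and uses the scaling of Barthe and Forster [12], [13].
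- Lemma III.6 uses degree counting in the manner of Heintz and Schnorr [16].

The main new step is the density-doubling argument of Lemma III.4, which turns these estimates on the mask into measurement bounds.

### D. Notation

The set of observed columns of row $i$ is $\Omega^i$. Restriction of a vector space to a set $K$ of coordinates, or of a matrix space to a set $K$ of columns, is written $|_K$. Logarithms are natural unless marked, and $\widetilde O$ hides powers of $\log n$. Throughout, $\kappa$ is as defined above, so that $p^\kappa\le n^{-14}$.

## II. MAIN RESULTS

### A. Preliminary Assumptions

Let $\mathcal L$ be the column space of $L$. The *structural conditions* are:

- **(s1)** $L$ has rank $r$. The rows of its left and right singular vector matrices have squared norms at most $\mu r/n_1$ and $\mu r/n_2$, respectively.
- **(s2)** $C$ has at most $k$ nonzero columns, indexed by $\mathcal I_C$, and $L$ vanishes on these columns.
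- **(s3)** Each nonzero column of $C$ differs from every vector of $\mathcal L$ in at least $\theta n_1$ coordinates.

Condition (s3) takes the place of the detectability condition (g4) of [1]. A generic outlier satisfies it with $\theta=1-r/n_1$.

**Definition II.1** (Procedures). A procedure chooses matrices $A_1,\dots,A_m$ and receives the real numbers $y_t=\langle A_t,M\rangle$. It then outputs a set of columns, using $\Omega$, the answers and a random seed. All its rules are Borel measurable. It is

- *adaptive* if $A_t$ may depend on the seed, on $\Omega$ and on earlier answers;
- *nonadaptive* if $A_t$ depends only on the seed and $\Omega$;
- *oblivious* if $A_t$ depends only on the seed.

The *cost* of an oblivious procedure is the expected number of $t$ with $P_\Omega A_t\neq0$. As in [1], attempts to read missing entries are free.

A procedure is *$\delta$-accurate* if, for every pair $(L,C)$ satisfying (s1)–(s3), it outputs $\mathcal I_C$ with probability at least $1-\delta$ over $\Omega$ and the seed.

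Our standing assumptions are

$$n\ge16,\quad 1\le r\le\tfrac12\min\{n_1,n_2\},\quad 1\le k\le \tfrac12 n_2,\quad\mu\ge3,\quad \tfrac1{n_1}\le\theta\le\tfrac12,\quad 0<\delta<\tfrac14 .$$

### B. Guarantees for Adaptive Procedures

**Theorem II.1** (Accurate recovery). *There is a constant $B$, depending only on $\delta$, with the following property. Put*

$$s_2=B\mu r\log^2n,\qquad s_1=s_2+B\theta^{-1}\log n,\qquad m_1=Bs_1s_2/p,$$

*and suppose that*

$$s_1\le pn_1,\qquad s_2\le pn_2,\qquad k\le pn_2/(Bs_2).\tag{2}$$

*With $\gamma_1=s_1/(pn_1)$ and $\gamma_2=s_2/(pn_2)$, Algorithm 1 is $\delta$-accurate and uses at most $m_1+2k$ measurements. Its one-round variant is $\delta$-accurate and nonadaptive, and uses at most $m_1+(r+1)n_2$ measurements. Without the abort rule, the variant is oblivious and has cost at most $m_1+(r+1)n_2$.*

**Theorem II.2** (Adaptive lower bound). *There is an absolute constant $c>0$ such that, if $pn_2\ge2\log n$, every $\delta$-accurate adaptive procedure has*

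$$m\ge c\left(k+\frac r\kappa\min\Big\{n_2,\ \frac{r+1/\theta}{p}\Big\}\right).$$

Suppose that (2) holds, $\mu$ is bounded, $p\le1/2$ and $1/\theta\le pn_2$. The two theorems then show that the optimal count is $k+r(r+1/\theta)/p$, within a factor $O(\log^5n)$. For complete data there is no dependence on $\theta$, because a dense random projection spreads out a sparse corruption.

### C. Limits of Nonadaptive Procedures

**Theorem II.3** (Nonadaptive lower bounds). *Consider a $\delta$-accurate nonadaptive procedure with $m$ measurements.*

*(a) With $\lambda=\lceil2p^2n_1+3\log n\rceil$,*

$$m\ge\Big(1-2\delta-\frac1n\Big)\,n_2\,\big(r-6\sqrt{\lambda r}-4\lambda\log_2n_2\big).$$

*(b) If $r\ge4\kappa\log_2(2n_2)$, then $m\ge\frac r7\sqrt{n_2/\kappa}$.*

**Theorem II.4** (Oblivious lower bound). *Every $\delta$-accurate oblivious procedure has cost at least $(1-2\delta)(1-p)(r-1)n_2$.*

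Both theorems already hold for $k=1$. For $p\le1/2$ and $r\ge2$, the count of RACOS-I is within a factor $O(\mu\log^2n_2)$ of Theorem II.4. A larger improvement must use the mask to design the measurements. In the range where Theorem II.3(a) is sharp, it must use adaptivity as well.

Substitution into Theorems II.1 and II.3(a) gives an exponential separation.

**Corollary II.1.** *Fix $\delta$, and take $k=1$, $\mu=3$, $\theta=1/2$, $r=\lceil\log^4n_2\rceil$, $n_1=\lceil\log^{12}n_2\rceil$ and $p=\log^{-5}n_2$. As $n_2\to\infty$, two rounds need $O(\log^{17}n_2)$ measurements. The optimal nonadaptive count lies between $(1-2\delta-o(1))rn_2$ and $(1+o(1))rn_2$.*

## III. PROOF OF MAIN RESULTS

We derive the lower bounds from seven lemmata. The Appendix proves these, along with Theorem II.1 and the routine bound $m\ge k/15$.

### A. The Hard Instances

Fix $U_0\in\mathbb R^{n_1\times r}$ and $V_0\in\mathbb R^{n_2\times r}$, each with orthonormal columns and rows of equal norm (harmonic frames will do). Draw the following independently:

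- $U=U_0+\sigma G_1$ and $V=V_0+\sigma G_2$, where $G_1,G_2$ are standard Gaussian;
- a uniform column $j^*$;
- a uniform set $S$ of $\lceil\theta n_1\rceil$ rows, with a standard Gaussian vector $\xi$ supported on $S$.

Put $X_\epsilon=UV^T+\epsilon\,\xi e_{j^*}^T$. For $\epsilon=0$ there is no outlier. For $\epsilon\ne0$ we assign column $j^*$ to $C$.

Almost surely, any $r$ rows of $U$ are linearly independent. Hence

$$w\ne0,\quad U^Tw=0\quad\Longrightarrow\quad|\operatorname{supp}w|\ge r+1.\tag{3}$$

Run the procedure on $P_\Omega X_0$, and define

$$\mathcal A=\operatorname{span}\{P_\Omega A_t\},\qquad\mathcal N=\{W\in\mathcal A:U^TW=0\},\qquad J=\{j:We_j\neq0\text{ for some }W\in\mathcal N\}.$$

These objects are independent of $(j^*,S,\xi)$.

**Lemma III.1.** *Let $\eta>0$, and let $\sigma>0$ be sufficiently small. Every $\delta$-accurate procedure satisfies*

$$\Pr\big(\xi^TWe_{j^*}\ne0\text{ for some }W\in\mathcal N\big)\ge1-2\delta-\eta .$$

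*In particular, $\mathbb E|J|\ge(1-2\delta-\eta)n_2$.*

Our final inequalities do not involve $\sigma$, so we let $\eta\to0$ without further comment. We also use the Chernoff bound

$$\Pr(Z\ge2\,\mathbb EZ+x)\le e^{-x}\qquad\text{for binomial }Z.\tag{4}$$

### B. Adaptive Procedures

**Lemma III.2.** *For any adaptive procedure, almost surely every $W\in\mathcal N$ has rank at most $2m/r$.*

**Lemma III.3.** *With probability at least $1-1/n$, the nonzero entries of every real matrix $W$ supported on $\Omega$ can be covered by at most $\kappa\operatorname{rank}W$ rows and columns.*

*Proof of Theorem II.2.* By (4), with probability at least $1-2/n$ the conclusion of Lemma III.3 holds and $|\Omega^i|\le3pn_2$ for all $i$. Work on this event.

A generic element of $\mathcal N$ has support containing that of every other element. The two lemmata therefore cover all these supports by a set $T$ of rows and a set $T'$ of columns, each of size at most $\tau=2\kappa m/r$. The average of $|T\cap\Omega_j|$ over $j$ is at most $3p\tau$.

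Suppose that the event of Lemma III.1 occurs and $j^*\notin T'$. Then $T\cap\Omega_{j^*}$ meets $S$, and by (3) it has more than $r$ elements. Each row belongs to $S$ with probability at most $2\theta$. Thus

$$\frac38\le1-2\delta-\frac2n\le\frac\tau{n_2}+3p\tau\min\Big\{\frac1r,\,2\theta\Big\}.$$

Together with $m\ge k/15$ (Appendix I), this proves the theorem. ∎

### C. Nonadaptive Procedures

Let $K\subseteq[n_2]$, and let $\mathcal R\subseteq\mathbb R^K$ be a subspace of dimension $d\ge1$. Its *density* is $D=|K|/d$. It is *balanced* if $|K'|\le D\dim\mathcal R|_{K'}$ for every $K'\subseteq K$. Its *load* is

$$\ell(\mathcal R)=\frac1d\sum_{i=1}^{n_1}\dim\mathcal R^i,\qquad\text{where }\mathcal R^i=\{f\in\mathcal R:\operatorname{supp}f\subseteq\Omega^i\}.$$

For a nonadaptive procedure, $\mathcal A$ is independent of $U$. We impose the constraints from the columns $u_1,\dots,u_r$ of $U$ one at a time. For $0\le a\le r$, put

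$$\mathcal N_a=\{W\in\mathcal A:u_b^TW=0\text{ for all }b\le a\}.$$

Let $\mathcal R_a$ be the span of all rows of all matrices in $\mathcal N_a$, and put $\rho_a(K)=\dim\mathcal R_a|_K$. When $J\ne\emptyset$, define

$$D_a=\max_{\emptyset\ne K\subseteq J}\frac{|K|}{\rho_a(K)}.$$

No column of $J$ vanishes identically on $\mathcal N_r$. Therefore

$$1\le D_0\le D_1\le\dots\le D_r\le n_2.\tag{5}$$

If $K$ attains $D_a$, then $\mathcal R_a|_K$ is balanced and has density $D_a$.

**Lemma III.4** (Density doubling). *Almost surely, the following hold whenever $J\neq\emptyset$.*

*(i) For every $a\le r$, we have $a\,\rho_a(J)\le m$.*

*(ii) If $K$ attains $D_a$, and $t\ge1$ is an integer with $2\ell(\mathcal R_a|_K)\le t\le r-a$, then $D_{a+t}\ge2D_a$.*

If $m$ is small, part (i) makes the density large. The next two lemmata show that the load is then small. Part (ii) doubles the density repeatedly, until it contradicts (5).

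**Lemma III.5.** *Suppose that $|\Omega_j\cap\Omega_{j'}|\le\lambda$ for all $j\neq j'$. Every balanced subspace of density $D>1$ has load at most $\lambda D/(D-1)$.*

**Lemma III.6.** *With probability at least $1-1/n$, every balanced subspace whose dimension $d$ and density $D$ satisfy $D\ge2\kappa d$ has load less than $\kappa$.*

*Proof of Theorem II.3(a).* Put $r'=r-6\sqrt{\lambda r}-4\lambda\log_2n_2$. We may assume that $r'>0$. By (4), the hypothesis of Lemma III.5 holds with probability at least $1-1/n$. We show that $m\ge r'|J|$ on this event, and may assume that $J\neq\emptyset$.

Set

$$\beta=\sqrt{\lambda/r}<1,\qquad t_1=\lceil4\sqrt{\lambda r}\,\rceil,\qquad a=r-t_1-4\lambda\lfloor\log_2n_2\rfloor\ge1 .$$

Suppose that $D_a\ge1+\beta$. A maximizing subspace then has load at most $\lambda(1+1/\beta)\le2\sqrt{\lambda r}$, so $D_{a+t_1}\ge2$. From then on, maximizing subspaces have load at most $2\lambda$, and the density doubles every $4\lambda$ steps. This gives $D_r\ge2^{1+\lfloor\log_2n_2\rfloor}>n_2$, contradicting (5).

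Hence $D_a<1+\beta$, and Lemma III.4(i) gives

$$m\ge\frac{a|J|}{1+\beta}\ge(a-\beta r)|J|\ge r'|J|.$$

Take expectations and apply Lemma III.1. The exceptional masks contribute at most $n_2/n$ to $\mathbb E|J|$. ∎

*Proof of Theorem II.3(b).* Work on the event of Lemma III.6, with $J\ne\emptyset$. Put $a=\lfloor r/2\rfloor$ and $d_0=\rho_a(J)$, so that $d_0\le3m/r$.

Suppose that $|J|\ge2\kappa d_0^2$. From step $a$ onward, every maximizing subspace has dimension at most $d_0$ and density at least $|J|/d_0\ge2\kappa d_0$. Its load is less than $\kappa$, so the density doubles every $2\kappa$ steps. Since $r-a\ge2\kappa\log_2(2n_2)$, this contradicts (5).

Therefore $|J|\le18\kappa m^2/r^2$. Lemma III.1 now gives $18\kappa m^2/r^2\ge(1-2\delta-1/n)n_2\ge7n_2/16$, which implies the claim. ∎

### D. Oblivious Procedures

**Lemma III.7.** *Every oblivious procedure satisfies $\mathbb E\dim\mathcal A\ge(1-p)(r-1)\,\mathbb E|J|$.*

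The cost is at least $\mathbb E\dim\mathcal A$, so Theorem II.4 follows from Lemmata III.1 and III.7.

## IV. DISCUSSION

Under the conditions of Theorem II.1, the linear dependence on $n_2$ in RACOS-I can be removed by a second round of measurements. In the range where Theorem II.3(a) is sharp, it cannot be removed by any one-round design.

Our nonadaptive bounds are not sharp everywhere. When two columns typically share more than about $r/\log n$ observed rows, a gap remains between $r\sqrt{n_2/\kappa}$ and $rn_2$. Theorem II.3 also gives nothing for very small rank. Finally, the upper bounds assume exact measurements, and we make no claim about their stability under noise.

## V. APPENDIX

We use a standard fact. Given the answers to adaptively chosen linear measurements, a Gaussian vector has the same conditional law as if those measurements had been fixed in advance.

### A. Proof of Lemma III.1

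We first check the structural conditions. At $\sigma=0$, condition (s1) holds with $\mu=1$. After one column is zeroed, it holds with $\mu=(1-r/n_2)^{-1}\le2$. By continuity, for small $\sigma$ both matrices satisfy (s1) with $\mu=3$, with probability at least $1-\eta/2$.

For (s3), any $r+1$ rows of $U$ satisfy a linear relation with full support. If these rows meet $S$, then almost surely $\xi$ violates that relation. If they avoid $S$, then only the zero vector of $\mathcal L$ agrees with $\xi$ on them. So every nonzero vector of $\mathcal L$ agrees with $\xi$ in at most $r$ coordinates. The distance of the outlier from $\mathcal L$ is thus at least $\min\{|S|,n_1-r\}\ge\theta n_1$.

Now condition on the seed, $\Omega$, $U$, $j^*$ and $\xi$, and replace each $A_t$ by $P_\Omega A_t$. Let $P_\epsilon$ be the law of the answers under $X_\epsilon$. Given the earlier answers, write

$$A_t=\sum_{s<t}\alpha_sA_s+B_t,$$

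where $U^TB_t$ is orthogonal to $U^TA_s$ for every $s<t$. Under $P_\epsilon$, the answer $y_t$ is conditionally Gaussian with variance $\sigma^2\|U^TB_t\|_F^2$ and mean

$$\sum_{s<t}\alpha_sy_s+\langle B_t,UV_0^T\rangle+\epsilon\,\xi^TB_te_{j^*}.$$

Let $E$ be the set of transcripts for which $\xi^TWe_{j^*}=0$ for all $W\in\mathcal N$, and consider a transcript in $E$. At a step with zero variance we have $B_t\in\mathcal N$, so the answer does not depend on $\epsilon$. At any other step, the ratio of the conditional densities under $P_\epsilon$ and $P_0$ tends to $1$ as $\epsilon\to0$.

Multiplying these ratios and applying Fatou's lemma gives $\liminf_{\epsilon\to0}P_\epsilon(F)\ge P_0(F)$ for every Borel set $F\subseteq E$. Let $F$ consist of the transcripts in $E$ with empty output. Average over the conditioning, using Fatou's lemma again. The empty output is correct exactly when $\epsilon=0$, so

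$$\delta+\eta/2\ge1-\delta-\eta/2-\Pr(E^c).\qquad∎$$

### B. Proof of Lemma III.2

Condition on the seed, $\Omega$, $V$ and all answers. Then $\mathcal A$ is fixed. The measurements are linear in $U$, so $U$ has a density on an affine space of dimension at least $rn_1-m$.

For each $\rho\geq1$, the semialgebraic set

$$\{(W,U'):W\in\mathcal A,\ \operatorname{rank}W=\rho,\ U'^TW=0\}$$

has dimension at most $m+r(n_1-\rho)$. If $r\rho>2m$, its projection to the second factor has dimension less than $rn_1-m$. That projection therefore contains $U$ with probability zero. ∎

### C. Proof of Lemma III.3

Call a nonzero matrix *robust* if zeroing any $t$ rows, or any $t$ columns, lowers its rank by at most $t/\kappa$. Starting from $W$, repeatedly zero a set of rows or columns that violates this property. After at most $\kappa\operatorname{rank}W$ rows and columns in total, the matrix is zero or robust. It suffices to show that, with the stated probability, $\Omega$ supports no robust matrix.

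Let $W$ be robust, with $N$ nonzero entries. Choose a row basis greedily, in increasing order of weight (number of nonzero entries). For each integer $w\ge0$, the number of basis rows of weight above $w$ equals the rank lost by zeroing all rows of weight above $w$. This is at most $1/\kappa$ times the number of such rows. Summing over $w$ shows that the basis has at most $b=\lfloor N/\kappa\rfloor$ nonzero entries. In particular, $b\geq1$. The same argument applies to columns.

If $I$ and $K$ index these two bases, then $W_{I,K}$ is invertible and

$$\det(W_{I,K})\,W=W_{:,K}\operatorname{adj}(W_{I,K})\,W_{I,:}.$$

There are at most $n^{4b}$ choices for the supports of the two bases, and these supports determine $I$ and $K$. Given them, the support of $W$ is a zero pattern of at most $n^2$ polynomials of degree at most $n+1$ in at most $2b$ variables.

By [19], a list of $q$ polynomials of degree at most $\Delta$ in $v$ variables has at most $\binom{q\Delta+v}{v}\le(q\Delta+1)^v$ zero patterns. Here this is at most $n^{8b}$. For each $b$ there are thus at most $n^{12b}$ possible supports, each of size at least $\kappa b$. The failure probability is at most $\sum_{b\ge1}n^{12b}p^{\kappa b}\le1/n$. ∎

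### D. Proof of Lemma III.4

For a space $\mathcal B$ of matrices with $n_1$ rows, let $\operatorname{row}\mathcal B$ be the span of all their rows. Define $T_u$ on $\mathcal B$ by $T_uW=u^TW$. For almost every $u$, this map has the maximum possible rank, say $q$.

Fix such a $u$. We claim that $\operatorname{row}(\ker T_u)\subseteq\operatorname{im}T_u$. Otherwise there are $W\in\ker T_u$ and a vector $x$ with $T_xW\notin\operatorname{im}T_u$. Choose $W_1,\dots,W_q$ with independent images under $T_u$. For small $s\ne0$, the vectors

$$T_{u+sx}W_1,\ \dots,\ T_{u+sx}W_q,\qquad s^{-1}T_{u+sx}W=T_xW$$

are independent, which contradicts the maximality of $q$. The claim gives

$$\dim\operatorname{row}(\ker T_u)\le\dim\mathcal B-\dim\ker T_u .$$

Now impose $t$ successive constraints of this kind, using independent vectors with densities. Let $\mathcal B=\mathcal B_0\supseteq\dots\supseteq\mathcal B_t$ be the resulting spaces. Their row spans decrease, so summing the last inequality gives, almost surely,

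$$t\dim\operatorname{row}\mathcal B_t\le\dim\mathcal B.\tag{6}$$

Taking $\mathcal B=\mathcal A$ proves (i).

For (ii), fix $a$, $t$ and $K\subseteq[n_2]$. Condition on $\mathcal A$ and $u_1,\dots,u_a$, and apply (6) to $\mathcal B=\mathcal N_a|_K$ with the vectors $u_{a+1},\dots,u_{a+t}$. The space $\mathcal B_t$ contains $\mathcal N_{a+t}|_K$. Also, row $i$ of any matrix in $\mathcal B$ lies in $(\mathcal R_a|_K)^i$. Hence

$$t\,\rho_{a+t}(K)\le\dim\mathcal B\le\sum_i\dim(\mathcal R_a|_K)^i .$$

There are finitely many triples $(a,t,K)$, so almost surely this holds for all of them at once. For the $K$ and $t$ in (ii), it gives $\rho_{a+t}(K)\le\rho_a(K)/2$. ∎

### E. Proof of Lemma III.5

Write $\mathcal R=\{(b_j^Tx)_{j\in K}:x\in\mathbb R^d\}$. We first rescale the coordinates, which changes no $\dim\mathcal R^i$.

Edmonds [20] showed that the convex hull of the indicator vectors of the bases of a matroid with rank function $\rho$ consists of the vectors $x\ge0$ with $x(K')\le\rho(K')$ for all $K'\subseteq K$ and $x(K)=\rho(K)$. Since $\mathcal R$ is balanced, the constant vector $1/D$ lies in this polytope for the matroid of the $b_j$. By the Cauchy–Binet formula, the function

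$$F(t)=\log\det\sum_je^{t_j}b_jb_j^T-\frac1D\sum_jt_j$$

is therefore bounded below. Being smooth, it has points with arbitrarily small gradient.

Let $\Pi$ be the orthogonal projector onto $\mathcal R$ after coordinate $j$ is multiplied by $e^{t_j/2}$. Then $\partial_jF=\Pi_{jj}-1/D$. For any $\zeta\in(0,1-1/D)$, we may thus arrange that $\Pi_{jj}\le1/D+\zeta$ for all $j$.

Let $O$ be the off-diagonal part of $\Pi$. Every unit vector $f\in\mathcal R^i$ is supported on $\Omega^i$ and satisfies $f^TOf\ge1-1/D-\zeta$. So the principal submatrix of $O$ on $\Omega^i\cap K$ has at least $\dim\mathcal R^i$ eigenvalues of at least that size. Sum the squared Frobenius norms of these submatrices. Each off-diagonal entry appears at most $\lambda$ times, so

$$\Big(1-\frac1D-\zeta\Big)^2\sum_i\dim\mathcal R^i\le\lambda\|O\|_F^2=\lambda\Big(d-\sum_j\Pi_{jj}^2\Big)\le\lambda d\Big(1-\frac1D\Big).$$

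The last step is Cauchy–Schwarz. Let $\zeta\to0$. ∎

### F. Proof of Lemma III.6

Call subspaces $Q_1,\dots,Q_{n_1}$ of $\mathbb R^q$ *expanding* if every subspace $H\subseteq\mathbb R^q$ satisfies

$$\sum_i\big(\dim Q_i-\dim(Q_i\cap H)\big)\ge\kappa\operatorname{codim}H.\tag{7}$$

For $\omega\subseteq[n_1]$, put $H_\omega=\sum_{i\notin\omega}Q_i$. Say that $\omega$ is *deficient* if $H_\omega\ne\mathbb R^q$.

*Part 1: A counterexample yields many deficient columns.* Let $\mathcal R\subseteq\mathbb R^K$ be balanced, with $D\ge2\kappa d$ and load at least $\kappa$. Choose a nonzero subspace $\mathcal R'\subseteq\mathcal R$ of least dimension $q$ subject to $\sum_i\dim(\mathcal R^i\cap\mathcal R')\ge\kappa q$. Then choose $Q_i\subseteq\mathcal R^i\cap\mathcal R'$ with $\sum_i\dim Q_i=\kappa q$.

By minimality, $\sum_i\dim(Q_i\cap H)\le\kappa\dim H$ for every subspace $H\subseteq\mathcal R'$. So the $Q_i$ are expanding in $\mathcal R'\cong\mathbb R^q$.

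The coordinates on which $\mathcal R'$ vanishes have rank at most $d-q$ in $\mathcal R$. By balance, at least $Dq\ge2\kappa q^2$ coordinates $j$ remain. For each of these, every vector of $H_{\Omega_j}$ vanishes at $j$, so $\Omega_j$ is deficient.

*Part 2: A fixed expanding family has few deficient sets.* Let $\omega$ contain each row independently with probability $s$, and put $f(s)=\mathbb E\operatorname{codim}H_\omega$. Differentiating and applying (7) gives

$$sf'(s)=\mathbb E\sum_{i\in\omega}\big(\dim(H_\omega+Q_i)-\dim H_\omega\big)\ge\kappa f(s).$$

Hence $f(p)\le p^\kappa f(1)$. So each $\Omega_j$ is deficient with probability at most $\pi:=qp^\kappa$.

*Part 3: Uniformity over families.* Put $v=\kappa q^2$. Describe a family by vectors $x_1,\dots,x_{\kappa q}\in\mathbb R^q$ and labels $i_1,\dots,i_{\kappa q}\in[n_1]$, with $Q_i=\operatorname{span}\{x_t:i_t=i\}$. Fix the labels and a list of $2v$ distinct columns. For $x\in\mathbb R^v$, the set $\omega$ is deficient exactly when

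$$g_\omega(x)=\det\sum_{t:\,i_t\notin\omega}x_tx_t^T$$

vanishes. This polynomial has degree at most $2q$.

We may assume that some $x$ is expanding. Reveal the $2v$ columns one at a time. Maintain a list of irreducible complex varieties, each containing an expanding real point, starting with $\mathbb C^v$. When $\Omega_j$ is revealed, keep a variety $Y$ if $g_{\Omega_j}$ vanishes identically on it. By Part 2, this has conditional probability at most $\pi$. Otherwise, replace $Y$ by those components of $Y\cap\{g_{\Omega_j}=0\}$ that contain an expanding real point. By the Bézout inequality [21], these have dimension $\dim Y-1$ and total degree at most $2q\deg Y$.

Give $Y$ the weight $(2q/\pi)^{\dim Y}\deg Y$, which is at least $1$. Each step multiplies the expected total weight by at most $2\pi$. If some expanding $x$ makes all $2v$ columns deficient, the final list is nonempty. By Markov's inequality, this has probability at most

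$$(2\pi)^{2v}(2q/\pi)^v=(8q^2p^\kappa)^v.$$

There are at most $n^v$ labelings and $n^{2v}$ lists of columns. By Part 1, the probability that a counterexample exists is at most $\sum_{q=1}^n(8n^5p^\kappa)^{\kappa q^2}\le1/n$. ∎

### G. Proof of Lemma III.7

Condition on the seed and on $U$, whose rows we write as vectors $U_i\in\mathbb R^r$. Let $\mathcal A_0=\operatorname{span}\{A_t\}$, which does not depend on $\Omega$. Define

$$Y_j:\mathcal A_0\to\mathbb R^r,\qquad Y_jW=\sum_{i\in\Omega_j}W_{ij}U_i.$$

Put $\mathcal K_j=\bigcap_{j'\ne j}\ker Y_{j'}$ and $\Delta_j=\dim Y_j\mathcal K_j$. The map $(Y_1,\dots,Y_{n_2})$ factors through $P_\Omega$, and its image contains $\bigoplus_jY_j\mathcal K_j$. Thus

$$\sum_j\Delta_j\le\dim\mathcal A.\tag{8}$$

Fix $j$ and condition on the other columns of the mask, which fixes $\mathcal K_j$. Let $Z_\omega$ be the restriction of $Y_j$ to $\mathcal K_j$ when $\Omega_j=\omega$.

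Suppose that $j\in J$ and $\operatorname{rank}Z_\omega=\rho\le r-2$. By (3), some $W\in\ker Z_\omega$ has $W_{ij}\ne0$ for at least $r+1$ indices $i\in\omega$. At most $\rho$ rows of $U$ lie in $\operatorname{im}Z_\omega$. For each of the remaining indices, of which there are at least $r+1-\rho$, we have $Z_{\omega\setminus i}W=-W_{ij}U_i$. Consequently

$$\operatorname{im}Z_{\omega\setminus i}=\operatorname{im}Z_\omega\oplus\mathbb RU_i.$$

Conversely, a set $\omega'$ with $\operatorname{rank}Z_{\omega'}=\rho+1<r$ arises in this way from at most $\rho+1$ indices $i$, because its image must contain $U_i$. Since $\Pr(\omega)=\frac p{1-p}\Pr(\omega\setminus i)$, double counting gives

$$(r+1-\rho)\Pr(j\in J,\ \Delta_j=\rho)\le\frac p{1-p}(\rho+1)\Pr(\Delta_j=\rho+1).$$

Summing over $\rho\le r-2$ yields

$$\mathbb E\big[(r-1-\Delta_j)\mathbf 1_{j\in J}\big]\le\frac p{1-p}\,\mathbb E\Delta_j.$$

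Hence $(1-p)(r-1)\Pr(j\in J)\le\mathbb E\Delta_j$. Sum over $j$ and use (8). ∎

### H. Proof of Theorem II.1

We use two published results.

- *Matrix Chernoff* [17]. Let an $N\times r$ matrix have orthonormal columns and squared row norms at most $\mu r/N$. Keep each row independently with probability $q$. The Gram matrix of the result is at least $(q/2)I$, except with probability $re^{-qN/(8\mu r)}$.
- *Matrix completion* [18, Theorem 1]. There are absolute constants $c_0,c_1,c_2>0$ with the following property. Let an $N_1\times N_2$ matrix satisfy (s1) with parameter $\mu_0$, and let $p\ge c_0\mu_0r\log^2(N_1+N_2)/\min\{N_1,N_2\}$. Then it is the unique minimum nuclear norm completion of its Bernoulli($p$) sample, except with probability $c_1(N_1+N_2)^{-c_2}$.

Each failure probability below tends to zero as $B\to\infty$, uniformly in the other parameters.

*Step 1.* The expected number of observed entries in the sampled submatrix is $s_1s_2/p$, so the algorithm aborts with probability at most $1/B$. The set $\mathcal S_2$ contains an outlier with probability at most $k\gamma_2\le1/B$.

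By the scalar Chernoff bound, $|\mathcal S_1|$ and $|\mathcal S_2|$ are within a factor two of $s_1/p$ and $s_2/p$. By the matrix Chernoff bound, $L_{\mathcal S_1,\mathcal S_2}$ has rank $r$, has column space $\mathcal L|_{\mathcal S_1}$, and satisfies (s1) with parameter $4\mu$. The mask is independent of $\mathcal S_1$ and $\mathcal S_2$, so the completion theorem gives $\widehat{\mathcal L}=\mathcal L|_{\mathcal S_1}$.

*Outliers remain visible.* The set $\mathcal I_j$ is a Bernoulli sample of rate $s_1/n_1$. It is distributed as the union of two independent samples, each of rate at least $s_1/(2n_1)$.

Except with probability $re^{-s_1/(16\mu r)}$, restriction to the first sample is injective on $\mathcal L$. Then at most one vector of $\mathcal L$ agrees with a given outlier on that sample. By (s3), the second sample finds a disagreement with this vector, except with probability $e^{-\theta s_1/2}$. A union bound gives $M_{\mathcal I_j,j}\notin\mathcal L|_{\mathcal I_j}$ for every outlier $j$.

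*Step 2.* On these events, $z_j=0$ for inliers, and almost surely $z_j\ne0$ for outliers. Any $2k$ columns of the Vandermonde matrix $(j^t)$ are independent, so the measurements determine the $k$-sparse vector $z$.

For the one-round variant, $\Phi_j$ is almost surely injective on the span of $\mathcal L|_{\mathcal I_j}$ and $M_{\mathcal I_j,j}$, which has dimension at most $r+1$. The membership test is therefore correct. These measurements can be specified without the mask: apply a Gaussian matrix to the zero-filled vector $M_{\mathcal S_1,j}$. ∎

### I. The Bound $m\ge k/15$

Take $L$ supported on the last $n_2-k$ columns and satisfying (s1) with $\mu=2$. Let the first $k$ columns of $C$ be $z_1\xi,\dots,z_k\xi$, for a fixed generic vector $\xi$.

Given the seed and the mask, the procedure measures $z\in\mathbb R^k$ linearly. Assume that $m<k$. By giving the procedure extra information if necessary, we may assume that its $m\times k$ measurement matrix has orthonormal rows. Denote the columns of this matrix by $b_j$. They depend on the answers $y$.

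Let $P$ be the law of $y$ for standard Gaussian $z$, so that $P=N(0,I_m)$. Let $P_j$ be the law when $z_j$ is set to zero. Where $\|b_j\|<1$, multiplying the successive conditional densities gives the density ratio

$$\frac{dP_j}{dP}(y)=(1-\|b_j\|^2)^{-1/2}\exp\left(-\frac{(b_j^Ty)^2}{2(1-\|b_j\|^2)}\right).$$

This ratio is at least $e^{-1/4}$ when $\|b_j\|^2\le1/2$ and $(b_j^Ty)^2\le1/4$. We have $\sum_j\|b_j\|^2=m$ and $\sum_j(b_j^Ty)^2=\|y\|^2$. So, under $P$, a uniformly random $j$ violates one of these two conditions with probability at most $6m/k$.

The output $[k]$ is correct under $P$ and incorrect under each $P_j$. Averaging gives $\delta\ge e^{-1/4}(1-\delta-6m/k)$. Since $\delta<1/4$, this implies $m\ge k/15$. ∎

## REFERENCES

[1] X. Li and J. Haupt, "Robust low-complexity randomized methods for locating outliers in large matrices," arXiv:1612.02334, 2016.

[2] X. Li and J. Haupt, "Identifying outliers in large matrices via randomized adaptive compressive sampling," *IEEE Trans. Signal Processing*, vol. 63, no. 7, 2015.

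[3] X. Li and J. Haupt, "A refined analysis for the sample complexity of adaptive compressive outlier sensing," in *IEEE Workshop on Statistical Signal Processing*, 2016.

[4] Y. Chen, H. Xu, C. Caramanis, and S. Sanghavi, "Matrix completion with column manipulation: Near-optimal sample-robustness-rank tradeoffs," *IEEE Trans. Inform. Theory*, vol. 62, no. 1, 2016.

[5] M. Rahmani and G. Atia, "Randomized robust subspace recovery for high dimensional data matrices," arXiv:1505.05901, 2015.

[6] M.-F. Balcan, Y. Li, D. P. Woodruff, and H. Zhang, "Testing matrix rank, optimally," arXiv:1810.08171, 2018.

[7] X. Sun, D. P. Woodruff, G. Yang, and J. Zhang, "Querying a matrix through matrix-vector products," arXiv:1906.05736, 2019.

[8] P. Kacham and D. P. Woodruff, "Lower bounds on adaptive sensing for matrix recovery," arXiv:2311.17281, 2023.

[9] H. Flanders, "On spaces of linear transformations with bounded rank," *J. London Math. Soc.*, vol. 37, 1962.

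[10] B. Barak, Z. Dvir, A. Wigderson, and A. Yehudayoff, "Rank bounds for design matrices with applications to combinatorial geometry and locally correctable codes," arXiv:1009.4375, 2010.

[11] Z. Dvir, S. Saraf, and A. Wigderson, "Improved rank bounds for design matrices and a new proof of Kelly's theorem," arXiv:1211.0330, 2012.

[12] F. Barthe, "On a reverse form of the Brascamp–Lieb inequality," *Invent. Math.*, vol. 134, 1998.

[13] J. Forster, "A linear lower bound on the unbounded error probabilistic communication complexity," *J. Comput. Syst. Sci.*, vol. 65, 2002.

[14] A. Golovnev, O. Regev, and O. Weinstein, "The minrank of random graphs," arXiv:1607.04842, 2016.

[15] N. Alon, I. Balla, L. Gishboliner, A. Mond, and F. Mousset, "The minrank of random graphs over arbitrary fields," arXiv:1809.01873, 2018.

[16] J. Heintz and C.-P. Schnorr, "Testing polynomials which are easy to compute," in *Proc. STOC*, 1980.

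[17] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, no. 4, 2012.

[18] Y. Chen, "Incoherence-optimal matrix completion," arXiv:1310.0154, 2013.

[19] L. Rónyai, L. Babai, and M. K. Ganapathy, "On the number of zero-patterns of a sequence of polynomials," *J. Amer. Math. Soc.*, vol. 14, 2001.

[20] J. Edmonds, "Submodular functions, matroids, and certain polyhedra," in *Combinatorial Structures and Their Applications*, 1970.

[21] J. Heintz, "Definability and fast quantifier elimination in algebraically closed fields," *Theoret. Comput. Sci.*, vol. 24, 1983.
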